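# On the Eigenvalue Spectrum of Long MIMO Amplify-and-Forward Multi-Hop Channels: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n_s$ source antennas that reach $n_d$ destination antennas through $L$ clusters of $k$ noisy amplify-and-forward relays. The hops are independent, with i.i.d. coefficients of zero mean and unit variance, and the signal-to-noise ratio at the destination is held constant. First the antenna numbers grow at fixed ratios, and then $L$ and $\beta_r=k/n_d$ grow. A theorem of Wagner and Wittneben places the threshold for retaining spatial degrees of freedom at linear growth of $\beta_r$ in $L$. We give a short, self-contained proof, based on one scalar recursion obtained from a rank-one update. The limiting spectrum tends to the Marčenko–Pastur law if $L/\beta_r\to0$ and collapses to zero if $L/\beta_r\to\infty$. If $L\in\Theta(\beta_r)$, it does not collapse. In this last regime it converges exactly when $L/\beta_r$ does, a proviso missing from the original statement, and we determine the limit.

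## I. Introduction

We study multiple-input multiple-output (MIMO) transmission over a chain of relay clusters, in which each relay rescales what it receives and sends it on. Every additional hop multiplies the signal by another random matrix and adds another noise term. The mutual information is governed by the eigenvalues of $\mathbf C=\mathbf R_s\mathbf R_n^{-1}$, where $\mathbf R_s$ and $\mathbf R_n$ are the signal and noise covariance matrices at the destination. The question is how large the clusters must be to keep these eigenvalues from collapsing in a long chain.

Müller [2] showed that the spectrum of a long product of matrices with bounded aspect ratios concentrates at zero. Morgenshtern and Bölcskei [3] showed that a single, very large relay cluster restores the point-to-point spectrum. Yeh and Lévêque [4] extended this to any fixed number $L$ of clusters. Wagner and Wittneben [1, Theorem 2] let $L$ grow together with the ratio $\beta_r$ of relay to destination antennas. Their theorem asserts a Marčenko–Pastur limit for $L\in\mathcal O(\beta_r^{1-\varepsilon})$, collapse for $L\in\Omega(\beta_r^{1+\varepsilon})$, and a non-collapsed limit for $L\in\Theta(\beta_r)$.

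The argument in [1] treats the two covariance matrices separately. For $\mathbf R_s$ it uses Müller's S-transform equation and an extension of his collapse theorem. For $\mathbf R_n$ it truncates the chain and estimates trace norms, to show that the noise becomes white. A perturbation lemma and the Shannon transform then join the two parts. Long relay chains are also treated in Wagner's thesis [5]. We have not examined the proofs there, and our comparisons refer to [1].

Here we work with the single matrix $\mathbf R_s+s\mathbf R_n$ and ask what share of it each stage of the network contributes. Neighboring shares differ by an explicit factor. Multiplying these factors gives the Marčenko–Pastur equation with one correction factor, and two elementary bounds on it separate the three regimes. We need no free probability, no theorem on matrix products and no information on the spectrum of either covariance matrix. Avoiding the noise spectrum also closes a gap in [1], described in Section VI.

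Hop-by-hop equations for fixed $L$ are known. Besides [4], see Hoydis, Couillet and Debbah [6], who obtain nested fixed-point equations for Gaussian channels, and the replica analysis in [7]. Our contribution is a form of the recursion that is quick to prove and easy to control as $L$ grows. Removing one column at a time is a classical technique [8], [9], which we use with second moments only, as Yaskov does in [10]. For Gaussian products without noise, the proportional regime has recently been studied by Li, de Dios Pont, Nica and Roy [11].

## II. Notation

We write $\mathbf A^H$ for the conjugate transpose, $\operatorname{Tr}$ for the trace and $\mathsf E$ for expectation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ the positive semidefinite order. Empty products equal one or the identity matrix. We abbreviate $n=n_d$.

## III. Relay Chain & System Model

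The model is that of [1]. Stage $0$ is the destination, stages $1,\dots,L$ are the relay clusters, and stage $L+1$ is the source. Their sizes are
$$k_0=n,\qquad k_1=\dots=k_L=k=\beta_r n,\qquad k_{L+1}=n_s=\beta_s n .$$
The channel from stage $l$ to stage $l-1$ is $\mathbf H_l\in\mathbb C^{k_{l-1}\times k_l}$. These matrices are independent. Each has i.i.d. entries of zero mean and unit variance, whose law does not depend on $n$. Put
$$\mathbf X_l=\mathbf H_l/\sqrt{k_l},\qquad \mathbf A_l=\mathbf X_1\cdots\mathbf X_l,\qquad \mathbf A_0=\mathbf I_n .$$
With transmit power $P$, relay gain $\alpha=P/(1+P)$ and white Gaussian noise of unit variance at each receiving antenna,
$$\mathbf R_s=P\alpha^L\mathbf A_{L+1}\mathbf A_{L+1}^H,\qquad \mathbf R_n=\sum_{l=0}^L\alpha^l\mathbf A_l\mathbf A_l^H .$$
The signal-to-noise ratio (SNR) at the destination is a constant $\mathsf{snr}>0$, that is,
$$P\alpha^L=\mathsf{snr}\sum_{l=0}^L\alpha^l. \tag{1}$$
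Since $P=\alpha/(1-\alpha)$, this is equivalent to
$$\alpha^{L+1}=e^{-\gamma},\qquad \gamma\triangleq\log(1+1/\mathsf{snr}). \tag{2}$$

## IV. Capacity & Limiting Spectrum

Up to the pre-log factor $1/(L+1)$, the ergodic capacity per destination antenna is $n^{-1}\mathsf E\log\det(\mathbf I+\mathbf C)$. It depends on $\mathbf C$ only through its empirical eigenvalue distribution (EED).

For fixed $L$, $\beta_s$ and $\beta_r>1$, the EED almost surely converges weakly, as $n\to\infty$, to a deterministic limiting spectral measure (LSM) $\mu_{\mathbf C}$. In [1] this fact is taken from [4] as part of the setting. It also follows from our recursion, as shown in the Appendix.

## V. Preliminaries From Random Matrix Theory

### A. Stieltjes Transform

For a probability measure $\mu$ on $[0,\infty)$ and $s>0$, let
$$G(s)=\int\frac{d\mu(\lambda)}{s+\lambda},\qquad \rho(s)=1-sG(s)=\int\frac{\lambda\,d\mu(\lambda)}{s+\lambda}.$$
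The unit mass at zero has $G(s)=s^{-1}$ and $\rho=0$.

We use the standard continuity theorem in the following form. Suppose that $\rho_j(s)$ converges for every rational $s>0$, and that the limit tends to zero as $s\to\infty$. Then $\mu_j$ converges weakly to a probability measure, and $G_j$ converges to its transform on $\mathbb C\setminus(-\infty,0]$. It therefore suffices to work with real $s>0$.

### B. Marčenko–Pastur Law

The transform $G_{\rm MP}^{(\beta)}(s)$ of this law [8] is the unique positive root of $\beta^{-1}sG^2+(s+1-\beta^{-1})G=1$. Thus, for the scaled law with $G(s)=\mathsf{snr}^{-1}G_{\rm MP}^{(\beta_s)}(s/\mathsf{snr})$, the number $\rho(s)$ is the unique solution in $[0,1]$ of
$$\mathsf{snr}\,(1-\rho)(1-\rho/\beta_s)=s\rho. \tag{3}$$

## VI. Capacity Scaling

Let $G_{\mathbf C}$ be the Stieltjes transform of $\mu_{\mathbf C}$. The limit $n\to\infty$ has thus already been taken.

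**Theorem 1.** *In the model of Section III, fix $\beta_s$ and $\mathsf{snr}$, and let $L,\beta_r\to\infty$ along any sequence. The following hold for every $s>0$.*

1. *If $L/\beta_r\to0$, then $G_{\mathbf C}(s)\to\mathsf{snr}^{-1}G_{\rm MP}^{(\beta_s)}(s/\mathsf{snr})$.*
2. *If $L/\beta_r\to\infty$, then $G_{\mathbf C}(s)\to s^{-1}$.*
3. *If $L\in\Theta(\beta_r)$, then $\limsup G_{\mathbf C}(s)<s^{-1}$. In this regime $G_{\mathbf C}(s)$ converges if and only if $L/\beta_r$ converges. For $L/\beta_r\to c$ the limit is $(1-\xi)/s$, where $\xi$ is the unique solution in $(0,\min\{1,\beta_s\})$ of*
$$\int_0^{1-\xi}\left[\frac{\gamma s\xi}{1-\xi/\beta_s}+(\gamma+c\xi)v+\frac c2v^2\right]^{-1}dv=1. \tag{4}$$

*Each of these limits is the Stieltjes transform of a probability measure, to which $\mu_{\mathbf C}$ converges weakly.*

Parts 1 and 2 contain the first two cases of [1, Theorem 2] and remove the margin $\varepsilon$. Part 3 is the remaining case. Convergence is asserted in [1] for all $L\in\Theta(\beta_r)$. Part 3 shows that this fails when $L/\beta_r$ oscillates, and proves it in all other cases.

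The truncation in [1] treats $\alpha<1$ as fixed, so that noise from distant clusters dies out. At constant SNR, however, (2) keeps all the weights $\alpha^l$ between $e^{-\gamma}$ and $1$. This changes the limit in the linear regime. White noise would put an extra factor $e^{c\rho}$ on the right of (3), as in [1, Eq. (16)], and so would give $s\xi\to\mathsf{snr}$ as $s\to\infty$. That is incompatible with (4), whose left side would then tend to $\int_0^1[\gamma(\mathsf{snr}+v)+cv^2/2]^{-1}dv<1$.

## VII. Asymptotic Analysis

We first prove a lemma about a single hop. Its corollary is the corrected form of (3), from which the theorem follows. Two routine facts, Lemmas 2 and 3, are proved in the Appendix.

Fix $s>0$ and write
$$\mathbf M\triangleq\mathbf R_s+s\mathbf R_n=\sum_{l=0}^{L+1}a_l\mathbf A_l\mathbf A_l^H,$$
where $a_l=s\alpha^l$ for $l\le L$ and $a_{L+1}=P\alpha^L$. Define the *share* of stage $l$ and its tail sum by
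$$\hat p_l=\frac{a_l}{n}\operatorname{Tr}\big(\mathbf A_l^H\mathbf M^{-1}\mathbf A_l\big),\qquad \hat u_l=\sum_{j=l}^{L+1}\hat p_j .$$
The shares are nonnegative and sum to one. The share of the source is the quantity we want, since
$$\hat p_{L+1}=\frac1n\operatorname{Tr}\big(\mathbf C(s\mathbf I+\mathbf C)^{-1}\big) \tag{5}$$
is the function $\rho(s)$ of the EED of $\mathbf C$.

**Lemma 1.** *Fix $L,\beta_r,\beta_s$ and $1\le l\le L+1$. As $n\to\infty$,*
$$\mathsf E\left|\frac{\hat p_l}{a_l}-\Big(1-\frac n{k_l}\hat u_l\Big)\frac{\hat p_{l-1}}{a_{l-1}}\right|\to0. \tag{6}$$

**Proof.** Put $\mathbf X=\mathbf X_l$, $\mathbf A=\mathbf A_{l-1}$ and $K=1/a_{l-1}$. Then $\mathbf M=\mathbf D+\mathbf{AXTX}^H\mathbf A^H$, where
$$\mathbf D=\sum_{j<l}a_j\mathbf A_j\mathbf A_j^H,\qquad \mathbf T=\sum_{j\ge l}a_j(\mathbf X_{l+1}\cdots\mathbf X_j)(\mathbf X_{l+1}\cdots\mathbf X_j)^H .$$
The triple $(\mathbf A,\mathbf D,\mathbf T)$ is independent of $\mathbf X$, and $\mathsf E\mathbf T=\sum_{j\ge l}a_j\mathbf I$. With $\mathbf W=\mathbf A^H\mathbf M^{-1}\mathbf A$ we have
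$$\operatorname{Tr}\mathbf W=\frac{n\hat p_{l-1}}{a_{l-1}},\qquad \operatorname{Tr}(\mathbf X^H\mathbf{WX})=\frac{n\hat p_l}{a_l},\qquad \operatorname{Tr}(\mathbf{TX}^H\mathbf{WX})=n\hat u_l .$$
For a standard basis vector $\mathbf e\in\mathbb C^{k_l}$, set
$$\mathbf x=\mathbf{Xe},\qquad r=\mathbf e^H\mathbf{TX}^H\mathbf{Wx},\qquad \delta=\mathbf x^H\mathbf{Wx}-(1-r)\frac{\operatorname{Tr}\mathbf W}{k_l}.$$
The difference in (6) equals $n^{-1}\sum_{\mathbf e}\delta$. The $k_l$ summands have the same law, because relabeling the antennas of stage $l$ preserves the model. So it suffices to show $\mathsf E|\delta|\to0$.

*Removing the column $\mathbf x$.* We complete the square in $\mathbf x$. Let $t=\mathbf e^H\mathbf{Te}>0$ and
$$\mathbf y=\mathbf{XTe}/\sqrt t=\sqrt t\,\mathbf x+\mathbf b,$$
where $\mathbf b$ does not involve $\mathbf x$. The matrix $\mathbf T'=\mathbf T-\mathbf{Tee}^H\mathbf T/t$ is positive semidefinite by Cauchy–Schwarz, and $\mathbf T'\mathbf e=\mathbf 0$. Hence
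$$\mathbf M'\triangleq\mathbf M-\mathbf{Ayy}^H\mathbf A^H=\mathbf D+\mathbf{AXT}'\mathbf X^H\mathbf A^H$$
is positive definite and does not involve $\mathbf x$. Neither does $\mathbf W'=\mathbf A^H(\mathbf M')^{-1}\mathbf A$. From $\mathbf M\succeq\mathbf M'\succeq a_{l-1}\mathbf{AA}^H$ and $\mathbf M\succeq\mathbf{Ayy}^H\mathbf A^H$ we obtain
$$\mathbf 0\preceq\mathbf W\preceq\mathbf W'\preceq K\mathbf I,\qquad \mathbf y^H\mathbf{Wy}\le1. \tag{7}$$
The resolvent identity gives $\mathbf W'-\mathbf W=\mathbf W'\mathbf{yy}^H\mathbf W$. Applying it to $\mathbf x$ and using $r=\sqrt t\,\mathbf y^H\mathbf{Wx}$, we find
$$\mathbf{Wx}=(1-r)\mathbf W'\mathbf x-\mathbf z,\qquad \mathbf z\triangleq(\mathbf y^H\mathbf{Wx})\,\mathbf W'\mathbf b. \tag{8}$$
Therefore
$$\delta=(1-r)\Big(\mathbf x^H\mathbf W'\mathbf x-\frac{\operatorname{Tr}\mathbf W}{k_l}\Big)-\mathbf x^H\mathbf z. \tag{9}$$

*Estimating the two terms.* By the law of large numbers, $\|\mathbf x\|^2$ converges in mean to the constant $k_{l-1}/k_l$. By (7) and Cauchy–Schwarz, $|r|^2\le Kt\|\mathbf x\|^2$. As $t$ is independent of $\mathbf x$, this gives $\mathsf E|r|^2=\mathcal O(1)$.

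The matrix $\mathbf W'-\mathbf W$ has rank at most one, so its trace lies in $[0,K]$. The law of large numbers for quadratic forms (Lemma 2), applied to $\mathbf W'$, now shows that the first term of (9) tends to zero in probability.

By (8), $\|\mathbf z\|\le K(2+|r|)\|\mathbf x\|$, which is bounded in probability. Also, $\mathbf z$ is a scalar multiple of a unit vector $\mathbf v$ that is independent of $\mathbf x$, namely the direction of $\mathbf W'\mathbf b$ (any fixed direction if this vector vanishes). Since $\mathsf E|\mathbf x^H\mathbf v|^2=1/k_l$, the second term also tends to zero in probability.

Finally, the definition of $\delta$ gives $|\delta|\le K\|\mathbf x\|^2+K(1+|r|)k_{l-1}/k_l$. This bound is uniformly integrable, so $\mathsf E|\delta|\to0$. $\blacksquare$

**Corollary 1.** *Let $\beta_r>1$. As $n\to\infty$, the shares converge in probability to the unique probability vector $(p_0,\dots,p_{L+1})$ that satisfies, with $u_l=\sum_{j\ge l}p_j$ and $\rho=p_{L+1}$,*
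$$p_l=\alpha\,(1-u_l/\beta_r)\,p_{l-1},\qquad 1\le l\le L, \tag{10}$$
$$s\rho=P\,(1-\rho/\beta_s)\,p_L. \tag{11}$$
*Moreover,*
$$\mathsf{snr}\,(1-\rho)(1-\rho/\beta_s)=s\rho\,\Psi,\qquad\text{where}\quad 1+\frac{\rho L}{2\beta_r}\le\Psi\le\Big(1-\frac1{\beta_r}\Big)^{-L}. \tag{12}$$

**Proof.** Any solution has $p_L>0$, since otherwise all its entries would vanish. Then (11) forces $0<\rho<\beta_s$. If two solutions have $\rho\le\rho'$, then $p_L\le p_L'$ by (11), and $p_l\le p_l'$ for all $l$ by downward induction in (10). Both vectors sum to one, so they coincide.

The total absolute error in (10) and (11) is a continuous function on the compact set of probability vectors. By Lemma 1, its value at the random shares tends to zero in probability. It therefore has a zero, and the shares converge in probability to this unique zero.

Iterating (10) and using (1) gives $1-\rho=\sum_{l\le L}p_l=Pp_L\Psi/\mathsf{snr}$, where
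$$\Psi\triangleq\frac{\sum_{l=0}^L\alpha^l\prod_{j=l+1}^L(1-u_j/\beta_r)^{-1}}{\sum_{l=0}^L\alpha^l}.$$
With (11), this is the equation in (12). Since $\rho\le u_j\le1$, the $l$th product lies between $1+(L-l)\rho/\beta_r$ and $(1-1/\beta_r)^{-L}$. The weights $\alpha^l$ decrease in $l$, so the weighted mean of $L-l$ is at least $L/2$. $\blacksquare$

**Proof of Theorem 1.** By (5), the number $\rho$ in Corollary 1 equals $1-sG_{\mathbf C}(s)$. By (12), $\rho\le\mathsf{snr}/s$. The statement on weak convergence thus follows from Section V-A once the pointwise limits are established.

**Case $L/\beta_r\to0$:** The bounds in (12) give $\Psi\to1$. Every limit point of $\rho$ therefore solves (3), which proves part 1.

**Case $L/\beta_r\to\infty$:** The lower bound in (12) gives $s\rho^2L/(2\beta_r)\le\mathsf{snr}$. Hence $\rho\to0$, which proves part 2.

**Case $L\in\Theta(\beta_r)$:** The upper bound in (12) keeps $\Psi$ bounded. Along a subsequence with $\rho\to0$, the equation in (12) would yield $\mathsf{snr}=0$. Hence $\liminf\rho>0$, which is the first claim of part 3.

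It remains to find the limit when $L/\beta_r\to c\in(0,\infty)$. By (2), both $L(1-\alpha)$ and $L/P$ tend to $\gamma$. By (10), the numbers $p_0,\dots,p_L$ lie within the bounded factor $\alpha^{-L}(1-1/\beta_r)^{-L}$ of one another, so they are uniformly $\mathcal O(1/L)$. Thus $1=u_0>\dots>u_{L+1}=\rho$ is a partition of $[\rho,1]$ with mesh $\mathcal O(1/L)$.

Take any subsequence along which $\rho\to\xi$ and $Lp_L\to q$. We know that $\xi>0$, and (11) gives $q(1-\xi/\beta_s)=\gamma s\xi$. Hence $q>0$ and $\xi<\beta_s$. Also $\xi<1$, because $1-\rho\ge Lp_L$. Now write (10) as
$$L(p_{j-1}-p_j)=\Big(L(1-\alpha)+\frac{\alpha L}{\beta_r}u_j\Big)(u_{j-1}-u_j).$$
Summing over $l<j\le L$ produces a Riemann sum. Uniformly in $0\le l\le L$,
$$Lp_l=Q(u_l)+o(1),\qquad Q(u)\triangleq q+\int_\xi^u(\gamma+cw)\,dw .$$
Since $Q$ is positive on a neighborhood of $[\xi,1]$, a second Riemann sum gives
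$$\frac{L+1}{L}=\sum_{l=0}^L\frac{u_l-u_{l+1}}{Lp_l}\longrightarrow\int_\xi^1\frac{du}{Q(u)}.$$
The integral therefore equals one, and the substitution $u=\xi+v$ yields (4).

The left side of (4) is strictly decreasing in $\xi$. So all limit points agree, and $\rho$ converges. It is also strictly decreasing in $c$, so distinct values of $c$ give distinct limits. Consequently $\rho$ does not converge if $L/\beta_r$ has two different limit points. $\blacksquare$

## VIII. Conclusion

For i.i.d. hops of finite variance, constant destination SNR and the large-antenna limit taken first, the relay chain changes the Marčenko–Pastur equation only through the factor $\Psi$ in (12). The bounds $\rho\le u_l\le1$ on the tail sums of the shares suffice to locate the threshold of Wagner and Wittneben. At the threshold, the same recursion determines the limiting spectrum whenever $L/\beta_r$ converges.

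## Appendix

Both lemmas use standard arguments; compare [10].

**Lemma 2.** *Let $\mathbf h\in\mathbb C^m$ have i.i.d. entries from a fixed law of zero mean and unit variance. Let $\mathbf B$ be independent of $\mathbf h$, with $\|\mathbf B\|\le K$ for a constant $K$. Then $m^{-1}\mathsf E|\mathbf h^H\mathbf{Bh}-\operatorname{Tr}\mathbf B|\to0$ as $m\to\infty$.*

**Proof.** Condition on $\mathbf B$. The off-diagonal part $\sum_{i\ne j}B_{ij}\bar h_ih_j$ has second moment at most $2\sum_{i,j}|B_{ij}|^2\le2mK^2$. Given $\varepsilon>0$, truncate and center to write $|h_i|^2-1=g_i+g_i'$, where the $g_i$ are i.i.d., bounded and centered, and $\mathsf E|g_i'|\le\varepsilon$. The diagonal part then satisfies
$$\mathsf E\Big|\sum_iB_{ii}(|h_i|^2-1)\Big|\le K\sqrt{m\,\mathsf Eg_1^2}+Km\varepsilon .$$
Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$. $\blacksquare$

The last lemma only recovers the existence of the LSM, which [1] takes as given.

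**Lemma 3.** *For fixed $L$, $\beta_s$ and $\beta_r>1$, the EED of $\mathbf C$ almost surely converges weakly to a deterministic probability measure.*

**Proof.** The eigenvalues of $\mathbf C$ are the min-max values of $\mathbf v^H\mathbf R_s\mathbf v/\mathbf v^H\mathbf R_n\mathbf v$. Changing row $i$ of $\mathbf H_l$ leaves this quotient unchanged for all $\mathbf v$ orthogonal to column $i$ of $\mathbf A_{l-1}$. By interlacing, the distribution function of the eigenvalues changes by at most $1/n$, and hence so does (5). There are $n(1+L\beta_r)$ independent rows, so the bounded differences inequality [12] gives
$$\Pr\big[|\hat p_{L+1}-\mathsf E\hat p_{L+1}|>\varepsilon\big]\le2\exp\Big(-\frac{2\varepsilon^2n}{1+L\beta_r}\Big).$$
By Corollary 1 and the Borel–Cantelli lemma, almost surely $\hat p_{L+1}\to\rho\le\mathsf{snr}/s$ for all rational $s>0$. The continuity theorem of Section V-A applies. $\blacksquare$

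## References

[1] J. Wagner and A. Wittneben, "On the distortion of the eigenvalue spectrum in MIMO amplify-and-forward multi-hop channels," arXiv:0708.3567, 2007.

[2] R. R. Müller, "On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] V. I. Morgenshtern and H. Bölcskei, "Crystallization in large wireless networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] S. Yeh and O. Lévêque, "Asymptotic capacity of multi-level amplify-and-forward relay networks," in *Proc. IEEE ISIT*, 2007.

[5] J. Wagner, *Distributed Forwarding in Multiuser Multihop Wireless Networks*, Diss. ETH No. 19720, ETH Zurich, 2011.

[6] J. Hoydis, R. Couillet and M. Debbah, "Iterative deterministic equivalents for the performance analysis of communication systems," arXiv:1112.4167, 2011.

[7] M. A. Girnyk, M. Vehkaperä and L. K. Rasmussen, "Asymptotic performance analysis of a K-hop amplify-and-forward relay MIMO channel," arXiv:1410.5716, 2014.

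[8] V. A. Marčenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, 1967.

[9] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 175–192, 1995.

[10] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922, 2015.

[11] M. Li, J. de Dios Pont, M. Nica and D. M. Roy, "Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product," arXiv:2606.30831, 2026.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
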